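# A short proof that a single layer of voting perceptrons is a universal approximator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel perceptron adds the binary votes of finitely many perceptrons, then scales and clips the total. Auer, Burgsteiner, and Maass (2008) showed that these circuits approximate every continuous function from a compact subset of $\mathbb{R}^d$ into $[-1,1]$ and compute every Boolean function. Their proof rests on a theorem about winner-take-all circuits, which rests on the universality of sigmoidal networks. We give a direct proof in three short steps. A weighted average of values of the target function is a quotient of two exponential sums. A geometric series removes the denominator. Each exponential is then approximated by counting the thresholds that it exceeds. No approximation theorem is assumed, not even that of Weierstrass. The results on winner-take-all circuits and sigmoidal networks become corollaries.

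*Keywords:* Parallel perceptrons; Committee machines; Universal approximation; Exponential sums; Winner-take-all

## 1. Introduction

A single perceptron only reports on which side of a hyperplane its input lies. A group of perceptrons with equal votes can do far more. By the Universal Approximation Theorem for Parallel Perceptrons (Auer, Burgsteiner, & Maass, 2008, Corollary 2.2), the scaled and clipped total of the votes can follow any continuous function with values in $[-1,1]$, uniformly on a compact set.

The original proof is a chain of reductions. A parallel perceptron simulates a soft-winner-take-all gate. The universality of such gates (Maass, 2000) is obtained from that of sigmoidal networks with one hidden layer. The standard proofs of the latter use the Hahn–Banach theorem, the Riesz representation theorem and Fourier transforms of measures (Cybenko, 1989), an integral representation (Funahashi, 1989), or the Stone–Weierstrass theorem (Hornik, Stinchcombe, & White, 1989). See Mukherjee and Talukdar (2026) for a recent survey. Monico (2024) and Sung (2026) have given proofs by direct separation arguments. For general compact domains these need three and two hidden layers, respectively, so they do not apply to parallel perceptrons.

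The shortest earlier route known to us, and the closest to ours, starts from linear combinations of the functions $e^{\mathbf a\cdot\mathbf z}$. They are dense by the Stone–Weierstrass theorem, and each term is a function of one weighted sum (Diaconis & Shahshahani, 1984; Telgarsky, 2021). One can then approximate each term by a step function, and round and replicate the steps to obtain equal votes. On this route the whole passage from one dimension to several is left to the cited theorem.

We keep the exponentials and replace that theorem by two short calculations. *Quotients* of exponential sums approximate continuous functions almost by inspection, and a positive denominator can be expanded in a geometric series. One counting identity then produces perceptrons with equal votes.

The ingredients are classical. Our quotient is the normalized kernel average of Nadaraya (1964) and Watson (1964). The cancellation that turns its Gaussians into exponentials is the one that makes a minimum-distance classifier a linear machine (Nilsson, 1990). Softmax weights with affine scores also underlie universality proofs for attention (Liu, Hu, Song, & Liu, 2025). Approximating first by a quotient goes back to Runge's proof of the Weierstrass theorem (see Pinkus, 2000), and removing a division by a geometric series is a standard device (e.g., Strassen, 1973). Our contribution is their combination into a complete proof, which we have not found in the literature.

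Section 2 contains the entire proof. Section 3 recovers the results on which the original proof depended, and Section 4 compares the arguments.

## 2. Exponential sums make parallel perceptrons universal

Let $\operatorname{sgn}(x)=1$ for $x\ge 0$ and $\operatorname{sgn}(x)=-1$ for $x<0$. A *perceptron* computes $\operatorname{sgn}(\boldsymbol\alpha\cdot\mathbf z+b)$ for some $\boldsymbol\alpha\in\mathbb R^d$ and $b\in\mathbb R$. (Auer et al. supply the bias $b$ through a constant input.) Thus a function from $\mathbb R^d$ into $\{-1,1\}$ is a perceptron exactly when the set on which it equals $1$ is a closed half-space, the whole space, or empty.

A *parallel perceptron* consists of perceptrons $f_1,\dots,f_n$ and a resolution $\rho$ with $1\le\rho\le n$. It computes

$$f(\mathbf z)=s_\rho(p(\mathbf z)),\qquad p=f_1+\dots+f_n,$$

where $s_\rho(p)$ is the point of $[-1,1]$ nearest to $p/\rho$.

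An *exponential sum* is a finite sum of terms $c\,e^{\mathbf a\cdot\mathbf z}$ with $c\in\mathbb R$ and $\mathbf a\in\mathbb R^d$. Constants are exponential sums, and so are sums and products of exponential sums. We first prove directly the known fact that these functions are dense. Throughout, $\|\cdot\|$ is the Euclidean norm and domains are nonempty.

**Theorem 2.1.** *Let $D\subseteq\mathbb R^d$ be compact, let $h:D\to[-1,1]$ be continuous, and let $\varepsilon>0$. Then some exponential sum $g$ satisfies $|g-h|<\varepsilon$ on $D$.*

**Proof.** *Step 1: Averaging.* By uniform continuity, choose $\delta>0$ such that $|h(\mathbf y)-h(\mathbf z)|\le\varepsilon/4$ whenever $\mathbf y,\mathbf z\in D$ and $\|\mathbf y-\mathbf z\|\le2\delta$. By compactness, choose a finite set $Y\subseteq D$ that comes within distance $\delta$ of every point of $D$. For $t>0$ put

$$w_{\mathbf y}(\mathbf z)=e^{t(2\mathbf y\cdot\mathbf z-\|\mathbf y\|^2)}=e^{t\|\mathbf z\|^2}e^{-t\|\mathbf z-\mathbf y\|^2},\qquad P=\sum_{\mathbf y\in Y}h(\mathbf y)\,w_{\mathbf y},\qquad Q=\sum_{\mathbf y\in Y}w_{\mathbf y}.$$

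The first expression for $w_{\mathbf y}$ shows that $P$ and $Q$ are exponential sums.

Given $\mathbf z\in D$, take $\mathbf y'\in Y$ with $\|\mathbf z-\mathbf y'\|\le\delta$. If $\|\mathbf z-\mathbf y\|>2\delta$, the second expression gives $w_{\mathbf y}(\mathbf z)/Q(\mathbf z)\le w_{\mathbf y}(\mathbf z)/w_{\mathbf y'}(\mathbf z)\le e^{-3t\delta^2}$. Separating these distant points $\mathbf y$ from the others, we get

$$\left|\frac{P(\mathbf z)}{Q(\mathbf z)}-h(\mathbf z)\right|\le\sum_{\mathbf y\in Y}|h(\mathbf y)-h(\mathbf z)|\,\frac{w_{\mathbf y}(\mathbf z)}{Q(\mathbf z)}\le\frac\varepsilon4+2|Y|e^{-3t\delta^2}.\tag{1}$$

Fix $t$ so large that the right side is below $\varepsilon/2$.

*Step 2: Removing the denominator.* Let $\eta=1/\max_DQ$. For every $m\ge1$,

$$g:=\eta P\sum_{i=0}^{m-1}(1-\eta Q)^i=\frac PQ-\frac PQ\,(1-\eta Q)^m\tag{2}$$

is a polynomial in $P$ and $Q$, and hence an exponential sum. On $D$ we have $|P/Q|\le1$ and $0\le1-\eta Q\le1-\eta\min_DQ<1$. So for large $m$ we have $|g-P/Q|<\varepsilon/2$ on $D$. ■

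**Corollary 2.2** (*Universal Approximation Theorem for Parallel Perceptrons; Auer et al., 2008*). *Let $D\subseteq\mathbb R^d$ be compact, let $h:D\to[-1,1]$ be continuous, and let $\varepsilon>0$. Then some parallel perceptron, with integer resolution, computes a function $f:\mathbb R^d\to[-1,1]$ with*

$$|f(\mathbf z)-h(\mathbf z)|<\varepsilon\quad\text{for all }\mathbf z\in D.$$

*Moreover, every Boolean function is the majority vote of finitely many perceptrons, and is obtained by rounding the output of a parallel perceptron.*

**Proof.** *Step 3: Counting thresholds.* If $K$ is an integer and $|x|\le K$, then

$$\sum_{k=-K}^{K}\operatorname{sgn}(x-2k)=2\lfloor x/2\rfloor+1\in[x-1,\,x+1],\tag{3}$$

because $K+1+\lfloor x/2\rfloor$ terms equal $1$ and the other $K-\lfloor x/2\rfloor$ equal $-1$.

By Theorem 2.1, choose $g=g_1+\dots+g_r$ with $r\ge1$ and $g_j(\mathbf z)=c_je^{\mathbf a_j\cdot\mathbf z}$ such that $|g-h|<\varepsilon/2$ on $D$. Choose an integer $\rho\ge2r/\varepsilon$, and then an integer $K\ge\rho$ such that $|\rho g_j|\le K$ on $D$ for all $j$. Define

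$$p(\mathbf z)=\sum_{j=1}^{r}\sum_{k=-K}^{K}\operatorname{sgn}\bigl(\rho g_j(\mathbf z)-2k\bigr).\tag{4}$$

Since $g_j$ is a continuous monotone function of $\mathbf a_j\cdot\mathbf z$, the set $\{\mathbf z:\rho g_j(\mathbf z)\ge2k\}$ is a closed half-space, the whole space, or empty. Thus each summand in (4) is a perceptron. There are $n=r(2K+1)\ge\rho$ of them, so $f=s_\rho(p)$ is computed by a parallel perceptron.

By (3), $|p-\rho g|\le r$ on $D$. Clipping to $[-1,1]$ does not increase the distance to $h(\mathbf z)\in[-1,1]$. Hence on $D$

$$|f-h|\le|p/\rho-h|\le r/\rho+|g-h|<\varepsilon.$$

Finally, let $B$ be a $\{0,1\}$-valued function on $D=\{0,1\}^d$ or $D=\{-1,1\}^d$. Since $D$ is finite, $h=2B-1$ is continuous, and we may apply the first part with $\varepsilon=1$. Then $f$ and $p$ are positive where $B=1$ and negative where $B=0$. So $B(\mathbf z)=1$ exactly when more than $n/2$ perceptrons vote $1$. ■

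**Remark 2.3.** (a) The circuit never evaluates an exponential. Each nonconstant summand of (4) equals $\operatorname{sgn}(\ell_{jk}(\mathbf z))$, where

$$\ell_{jk}(\mathbf z)=\operatorname{sgn}(c_j)\left(\mathbf a_j\cdot\mathbf z-\ln\frac{2k}{\rho c_j}\right).\tag{5}$$

(b) In the Boolean case one may count strictly positive weighted sums instead of nonnegative ones. Raising all biases by a sufficiently small amount changes no vote on the finite set $D$ and makes all weighted sums nonzero there.

(c) The theorem asserts no bound on the number of perceptrons, and the construction is not meant to keep this number small.

## 3. Applications to winner-take-all circuits and sigmoidal networks

The original chain of reductions can now be run backwards. Nothing in this section is needed for Corollary 2.2.

### 3.1. Recovering the winner-take-all theorem

A *soft-winner-take-all gate* with $N$ inputs and an integer parameter $1\le k\le N/2$ computes

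$$W(x_1,\dots,x_N)=\pi\left(\frac{\#\{j:x_N\ge x_j\}-N/2}{k}\right),$$

where $\pi$ clips to $[0,1]$. In the next statement, the "only if" part is Theorem 2.1 of Auer et al. (2008), and the last sentence is the universality result of Maass (2000) that they use.

**Corollary 3.1.** *A function $F$ is computed by a soft-winner-take-all gate applied to affine functions if and only if $2F-1$ is computed by a parallel perceptron with integer resolution. Hence such functions $F$ uniformly approximate every continuous function from a compact subset of $\mathbb R^d$ into $[0,1]$.*

**Proof.** Since $\sum_j\operatorname{sgn}(x_N-x_j)=2\#\{j:x_N\ge x_j\}-N$, we have

$$2W(x_1,\dots,x_N)-1=s_k\Bigl(\sum_{j=1}^N\operatorname{sgn}(x_N-x_j)-k\Bigr).\tag{6}$$

For affine $x_j$ the right side is a parallel perceptron, in which $-k$ is supplied by $k$ constant votes.

Conversely, let $\ell_1,\dots,\ell_n$ be affine and let $1\le\rho\le n$ be an integer. Take $N=n+\rho$, $k=\rho\le N/2$, and the inputs $-\ell_1,\dots,-\ell_n$ followed by $\rho$ zeros. Then (6) equals $s_\rho(\sum_i\operatorname{sgn}\ell_i)$. The last assertion follows from Corollary 2.2. ■

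### 3.2. Recovering the theorem for sigmoidal networks

**Corollary 3.2** (*cf. Cybenko, 1989; Funahashi, 1989; Hornik et al., 1989*). *Let $\varphi:\mathbb R\to\mathbb R$ be bounded, with $\varphi(x)\to\pm1$ as $x\to\pm\infty$. On a compact set $D\subseteq\mathbb R^d$, every continuous real function is a uniform limit of linear combinations of constants and functions $\varphi(\boldsymbol\alpha\cdot\mathbf z+b)$.*

**Proof.** Scale the target $h$ into $[-1,1]$ and take $p$ from (4), so that $|p/\rho-h|<\varepsilon$ on $D$. For fixed $j$ the thresholds in (5) are distinct. Hence there is $\gamma>0$ such that, for every $\mathbf z$ and $j$, at most one $k$ has $|\ell_{jk}(\mathbf z)|<\gamma$.

Choose $\lambda$ with $|\varphi(\lambda x)-\operatorname{sgn}(x)|\le1/n$ for $|x|\ge\gamma$, and replace each nonconstant vote $\operatorname{sgn}(\ell_{jk})$ by $\varphi(\lambda\ell_{jk})$. This changes $p/\rho$ by at most $\bigl(1+r(1+\sup|\varphi|)\bigr)/\rho$. Since $r$ is fixed before $\rho$ is chosen, this bound can be made smaller than $\varepsilon$. ■

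## 4. Discussion

The proof of Corollary 2.2 consists of the estimate (1) and the identities (2) and (3). Beyond elementary properties of the exponential, it uses only that a compact set has finite $\delta$-nets, and that a continuous function on it is uniformly continuous and attains its extrema.

An appeal to Stone–Weierstrass would state Theorem 2.1 in one line, but that appeal contains the difficulty, so a fair comparison must include its proof. The usual proof approximates $|x|$ by polynomials, deduces closure under maxima and minima, interpolates at pairs of points, and makes two covering arguments. The elementary proof of Brosowski and Deutsch (1981) separates a point from a closed set, then separates two closed sets, and then assembles the target from its level sets. A proof by Bernstein polynomials extends $h$ from $D$ to a cube, changes variables, and computes a binomial variance.

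Steps 1 and 2 avoid all of this, for two reasons. First, dividing by $Q$ makes the weights sum to one on any domain. No extension of $h$ and no moment computation is needed, and the same division cancels the factor $e^{t\|\mathbf z\|^2}$ that distinguishes an exponential from a localized bump. Second, the division is undone only after $Q$ has been fixed. It is therefore enough to know that $Q$ is positive, however small it may be.
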